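# SHARP REGULARIZATION THRESHOLDS FOR KERNEL CLASSIFICATION WITH THE EXPONENTIAL AND OTHER CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

We study how fast the regularization parameter $\lambda_n$ of a kernel method may decrease if the convex risk of the untruncated estimator is to converge to its minimum for every distribution on a cube in $\mathbb R^d$. For the exponential loss, Zhang (2004) obtained convergence under the severe restriction $\lambda_n\log^2n\to\infty$. We show that this restriction is essentially unavoidable. When $d\ge3$, for every continuous universal kernel, convergence holds if and only if $\lambda_n\to0$ and $\liminf\lambda_n\log^2n>0$. When $d=2$, some such kernels allow faster decay, but none allows polynomial decay. When $d=1$, the Laplace kernel does. For smooth universal kernels in any dimension, we find the exact condition for convergence in probability for every nonnegative convex classification loss. For the hinge and logistic losses it permits $\lambda_n=n^{-2}$. Finally, for Zhang's kernels and approximation error at most $\lambda^\beta$, $0<\beta<1$, the best worst-case excess exponential risk attainable by a kernel expansion on the sample is of exact order $(\log n)^{-2\beta/(1-\beta)}$.

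*Key words and phrases.* Classification, consistency, exponential loss, kernel methods, lower bounds, Radon transform.

## 1. Motivation

In binary classification we observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ from an unknown distribution $D$ on $U\times\{\pm1\}$, and we seek a real function whose sign predicts the label. Throughout, $U$ is a closed cube in $\mathbb R^d$. Many methods assess a function through a convex risk and its empirical version,

$$Q(f)=\mathbf E\,\phi(Yf(X)),\qquad Q_n(f)=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)).$$

By a *loss* we mean a convex $\phi:\mathbb R\to[0,\infty)$ with $\phi(v_*)<\phi(0)$ for some $v_*>0$. Let $Q^*$ be the infimum of $Q$ over measurable functions, and put $\Delta Q=Q-Q^*$. Zhang [15] showed that, for the usual losses, $\Delta Q$ controls the excess classification error. He also interpreted it as a distance to the conditional probability $\eta(x)=P(Y=1\mid X=x)$.

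Let $K$ be a continuous positive semidefinite kernel on $U$, with reproducing kernel Hilbert space $H$. We always assume that $K$ is *universal*, meaning that $H$ is dense in $C(U)$. Given $\lambda_n>0$, the kernel method computes

$$\hat f_n=\arg\min_{f\in H}\Big[Q_n(f)+\frac{\lambda_n}2\|f\|^2\Big].\tag{1}$$

Theorem 4.4 of [15] concerns the kernels

$$K(x,x')=h(x^Tx'+1),\tag{2}$$

where $h$ is entire, is not a polynomial, and has nonnegative Taylor coefficients. For five standard losses it gives $\mathbf E\Delta Q(\hat f_n)\to0$ whenever $\lambda_n\to0$ and $\lambda_nn\to\infty$. For the exponential loss $\phi(v)=e^{-v}$, it replaces the second condition by $\lambda_n\log^2n\to\infty$. The proof uses the largest slope of $\phi$ on an interval of length of order $\lambda_n^{-1/2}$, so one may suspect that the logarithm is an artifact.

Later work has mainly supplied further sufficient conditions. The general results of Steinwart [13] and of Steinwart and Christmann [14] also involve the behavior of $\phi$ on such an interval. For regression losses of growth order $p$, Christmann and Steinwart [2] require $\lambda_n^{\max(2p,p^2)}n\to\infty$, and Köhler [7] has partly relaxed this. Weaker conditions are available for suitable losses if the estimator is truncated; see [14, Chapter 7] and the recent treatment in [10]. In the negative direction, Haas, Holzmüller, von Luxburg and Steinwart [4] show that least squares estimators with Sobolev kernels are inconsistent when they fit a fixed share of the noise. Lower bounds for norm-constrained linear predictors, with distributions depending on $n$, appear in [6, 12]. We know of no published necessary condition for the exponential loss, and of no exact condition covering all convex losses.

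The purpose of this paper is to supply both. Define

$$\Phi(v)=\max(\phi(v),\phi(-v))\quad(v\ge0),\qquad B_n=\Phi^{-1}(n).$$

Thus $B_n$ is the size of a prediction that costs one unit of risk when it goes wrong with probability $1/n$. Our condition is

$$\lambda_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\lambda_nB_n^2>0.\tag{3}$$

For smooth kernels, including (2) and the Gaussian kernel, it is necessary and sufficient for $\Delta Q(\hat f_n)\to0$ in probability under every $D$. For the six losses of [15] the same is true of convergence in mean, and the second part of (3) reads as follows:

- Exponential: $\liminf\lambda_n\log^2n>0$.
- Least squares and modified least squares: $\liminf\lambda_nn>0$.
- SVM (hinge), logistic and modified Huber: $\liminf\lambda_nn^2>0$.

Hence the theorem of [15] can be improved by a full power of $n$ for three losses, and only at the boundary for the other three.

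One may still hope to escape the logarithm by choosing a different kernel. We show that this is impossible when $d\ge3$: for the exponential loss, (3) is then the exact condition for every continuous universal kernel, however rough. The restriction on the dimension cannot be removed.

Section 2 proves sufficiency and Section 3 proves necessity. Section 4 treats dimensions one and two, gives a counterexample with uniform inputs and noiseless labels, and determines the resulting rate of convergence.

## 2. Estimation error under weak regularization

**Definition 2.1.** A sequence $(\lambda_n)$ is *consistent* if $\Delta Q(\hat f_n)\to0$ in probability for every $D$ on $U\times\{\pm1\}$. It is *consistent in mean* if $\mathbf E\Delta Q(\hat f_n)\to0$ for every such $D$.

Write $K_x=K(x,\cdot)$ and $\kappa=\max_U\|K_x\|$, and let $\|\cdot\|_\infty$ be the supremum norm on $U$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

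The function $\Phi$ is convex and satisfies $\Phi(v)\ge\phi(0)+cv$. So $B_n$ is well defined for $n>\phi(0)$, tends to infinity, and is $O(n)$. Convexity also gives

$$\Phi(sB_n)\le\phi(0)+sn\quad(0\le s\le1),\qquad \Phi(sB_n)\ge s(n-\phi(0))\quad(s\ge1).\tag{4}$$

Comparison with $f=0$ in (1) yields

$$Q_n(\hat f_n)\le\phi(0),\qquad\|\hat f_n\|\le\sqrt{2\phi(0)/\lambda_n}.\tag{5}$$

For suitable subgradients $\phi'$, the first-order condition is

$$\lambda_n\langle\hat f_n,g\rangle=-\frac1n\sum_{i=1}^n\phi'(Y_i\hat f_n(X_i))\,Y_ig(X_i)\qquad(g\in H).\tag{6}$$

Let $f_\lambda$ minimize $\Delta Q(f)+\frac\lambda2\|f\|^2$ over $H$, and call the minimum $A(\lambda)$ the approximation error. Universality implies $\inf_HQ=Q^*$ [14, Corollary 5.29]. Therefore

$$\lim_{\lambda\to0}A(\lambda)=0,\qquad\|f_\lambda\|_\infty\le\kappa\sqrt{2A(\lambda)/\lambda}.\tag{7}$$

### 2.1. Exponential loss

Here $B_n=\log n$. We use the standard stability argument (see [14, Section 5.3]) and measure the change in risk multiplicatively.

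**Lemma 2.1.** *For the exponential loss, put $\theta_n=\kappa^2\exp(\|f_{\lambda_n}\|_\infty)/(\lambda_n\sqrt n)$. Then*

$$\mathbf E\Delta Q(\hat f_n)\le A(\lambda_n)+\exp(\theta_n+\theta_n^2/2)-1.$$

*Proof.* Write $\lambda=\lambda_n$ and $\xi=e^{-Yf_\lambda(X)}YK_X$. The first-order condition for $f_\lambda$ is $\lambda f_\lambda=\mathbf E\xi$, that is,

$$\lambda\langle f_\lambda,g\rangle=\mathbf E\big[e^{-Yf_\lambda(X)}Yg(X)\big]\qquad(g\in H).\tag{8}$$

The gradient of the objective in (1) at $f_\lambda$ therefore has norm $V=\|n^{-1}\sum_i\xi_i-\mathbf E\xi\|$. Strong convexity gives $\|\hat f_n-f_\lambda\|\le V/\lambda$, so that $Q(\hat f_n)\le Q(f_\lambda)e^{\kappa V/\lambda}$.

With $b=\kappa\exp(\|f_\lambda\|_\infty)$ we have $\mathbf EV\le b/\sqrt n$, and changing one observation changes $V$ by at most $2b/n$. The bounded differences inequality gives $\mathbf Ee^{\kappa V/\lambda}\le\exp(\theta_n+\theta_n^2/2)$. Finally, $Q(f_\lambda)\le1$ and $\Delta Q(f_\lambda)\le A(\lambda)$. □

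**Corollary 2.1.** *For the exponential loss, (3) implies consistency in mean.*

*Proof.* By (3) and (7), $\|f_{\lambda_n}\|_\infty=o(\log n)$. Hence $\theta_n\to0$. □

### 2.2. General losses

**Definition 2.2.** The kernel $K$ is *smooth* if it is the restriction of an infinitely differentiable positive semidefinite kernel on $\mathbb R^d$.

For a smooth kernel, $\|f\|_{C^k(U)}\le C_k\|f\|$ for every $k$ [14, Corollary 4.36]. Taking $k=2d$ in the entropy bound of [8], we see that the unit ball of $H$ has a uniform $t$-net with at most $\exp(Ct^{-1/2})$ elements.

The kernels (2) are smooth. They equal $\sum_kb_k(x^Tx')^k$ with $b_k=h^{(k)}(1)/k!>0$. Their spaces thus contain all polynomials, and they are universal.

The next result is a relative deviation bound of the kind studied in [5]. An argument with a single net would lose an entropy factor and miss the boundary case of (3). We use a separate net for each level of the function.

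**Theorem 2.1.** *Let $K$ be smooth and $\varepsilon>0$. There is a random variable $W\ge0$ with $\mathbf EW\le C_\varepsilon/n$ such that, for all losses $\phi$ and all $f\in H$,*

$$Q(f)\le(1+\varepsilon)Q_n(f)+2\Phi(2\kappa\|f\|)\,W.$$

*The constant $C_\varepsilon$ depends only on $K$, $U$ and $\varepsilon$.*

*Proof.* Let $P$ and $P_n$ denote true and empirical averages. Let $\mathcal G$ consist of the functions $g(x,y)=yu(x)+a$ with $\kappa\|u\|\le1$ and $|a|\le1$. These are bounded by $2$. We first prove

$$Pg_+\le(1+\varepsilon)P_ng_++W\qquad(g\in\mathcal G).\tag{9}$$

Put $\rho=(1+\varepsilon)^{1/3}$, $\tau=\rho-1$ and $t_k=2\rho^{-k}$. For a fixed set $S$,

$$\mathbf Ee^{-\tau nP_nS}\le\exp\{-n(1-e^{-\tau})PS\}\le\exp\{-n\tau PS/\rho\}.$$

By Jensen's inequality, any finite family $\mathcal S$ of sets therefore satisfies

$$\mathbf E\max_{S\in\mathcal S}(PS-\rho P_nS)_+\le\frac{\rho\log(1+|\mathcal S|)}{n\tau}.$$

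Take a uniform net of $\mathcal G$ with accuracy $(t_k-t_{k+1})/2$. Let $\mathcal S_k$ consist of the sets $\{g'>(t_k+t_{k+1})/2\}$ with $g'$ in the net, and let $W_k$ be the corresponding maximum. Then $\mathbf EW_k\le C_\varepsilon t_k^{-1/2}/n$. For each $g\in\mathcal G$, some member of $\mathcal S_k$ lies between $\{g>t_k\}$ and $\{g>t_{k+1}\}$. Hence

$$P(g>t_k)\le\rho P_n(g>t_{k+1})+W_k.$$

Set $W=\sum_{k\ge1}(t_{k-1}-t_k)W_k$. Its expectation is at most $C_\varepsilon/n$, because $\sum_kt_k^{1/2}<\infty$. Since $t_{k-1}-t_k=\rho^2(t_{k+1}-t_{k+2})$,

$$Pg_+\le\sum_{k\ge1}(t_{k-1}-t_k)P(g>t_k)\le\rho^3\sum_{k\ge1}(t_{k+1}-t_{k+2})P_n(g>t_{k+1})+W.$$

The last sum is at most $P_ng_+$, which proves (9).

The theorem is trivial for $f=0$. Otherwise let $r=\kappa\|f\|$, and let $v_0$ minimize $\phi$ on $[-r,r]$. On this interval,

$$\phi(v)=\phi(v_0)+\int(v-a)_+\,\pi_+(da)+\int(a-v)_+\,\pi_-(da),$$

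where $\pi_\pm$ are nonnegative measures on $[-r,r]$. Each has mass at most the Lipschitz constant of $\phi$ there, which is at most $\Phi(2r)/r$. Apply (9) to $\pm(yf(x)-a)/r$, integrate in $a$, and use $\phi(v_0)\ge0$. □

**Corollary 2.2.** *For a smooth kernel and any loss, (3) implies consistency. It implies consistency in mean if also*

$$\log\Phi(Cv)=o(\Phi(v))\quad\text{as }v\to\infty,\text{ for every }C>0.\tag{10}$$

*Proof.* Fix $D$ and $\delta>0$. The function $\phi_M=\min(\phi,M)$ is bounded and Lipschitz. For each $\eta\in[0,1]$, the infimum over $v$ of $\eta\phi_M(v)+(1-\eta)\phi_M(-v)$ equals the corresponding infimum for $\phi$ once $M$ is large. By monotone convergence we can fix $M$ so that $\mathbf E\phi_M(Yf(X))\ge Q^*-\delta/2$ for all $f$.

By (3), $\lambda_n^{-1/2}\le C_0B_n=O(n)$. The ball in (5) therefore has a uniform net of any fixed accuracy with $\exp(O(\sqrt n))$ elements. Apply Hoeffding's inequality to $\phi_M$ on such a net, and to $\phi$ at one fixed $f^\circ\in H$ with $\Delta Q(f^\circ)\le\delta/2$. For large $n$ we obtain an event $E_n$, of probability at least $1-e^{-cn}$, on which

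$$Q^*-\delta\le Q_n(\hat f_n)\le Q_n(\hat f_n)+\frac{\lambda_n}2\|\hat f_n\|^2\le Q^*+\delta.$$

On $E_n$ we thus have $2\kappa\|\hat f_n\|\le sB_n$, where $s=4\kappa C_0\sqrt\delta$. For small $\delta$, Theorem 2.1 and (4) give

$$\limsup_n\mathbf E\big[\Delta Q(\hat f_n)\mathbf 1_{E_n}\big]\le\varepsilon Q^*+(1+\varepsilon)\delta+2C_\varepsilon s.$$

The right side can be made arbitrarily small by choosing first $\varepsilon$ and then $\delta$. This proves convergence in probability. Off $E_n$, (5) gives $Q(\hat f_n)\le\Phi(CB_n)$, which is $e^{o(n)}$ under (10). This proves convergence in mean. □

All six losses listed in Section 1 satisfy (10).

## 3. Necessary conditions for consistency

The condition $\lambda_n\to0$ is always necessary. If it fails, then by (5) the estimators stay in a fixed equicontinuous family along a subsequence. Let $D$ be uniform on $(x^+,1)$ and $(x^-,-1)$, where $x^+\ne x^-$ are sufficiently close. Along that subsequence,

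$$Q(\hat f_n)\ge\phi\Big(\frac{\hat f_n(x^+)-\hat f_n(x^-)}2\Big)\ge\frac{\phi(0)+\phi(v_*)}2>\phi(v_*)\ge Q^*.$$

For the second part of (3), we force the estimator to be large at a point, and then put a costly label there with a probability too small to be observed.

### 3.1. A reduction

The following lemma combines infinitely many such steps in one distribution, in the manner of the slow-convergence constructions of [3].

**Lemma 3.1.** *Let $\mathcal N$ be an infinite set of sample sizes. Suppose that the following holds for every finite, possibly empty, $F\subset U$ and every measure $\nu$ with support $F\times\{\pm1\}$ and mass $1-r<1$. There are a finite set $Z\subset U$ and finitely supported distributions $\pi_n$ such that, for samples of size $n$ from $\nu+r\pi_n$,*

$$B_n^{-1}\max_Z|\hat f_n|\to\infty\quad\text{in probability along }\mathcal N.$$

*Then there are a distribution $D$ and $n_j\to\infty$ such that $Q(\hat f_{n_j})\to\infty$ almost surely.*

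*Proof.* Start with $\nu_0=0$. Given $\nu_{j-1}$, with support $F\times\{\pm1\}$ and mass $1-r$, take $Z$ and $\pi_n$ from the hypothesis. Choose $n=n_j>n_{j-1}$ in $\mathcal N$ so large that $n\ge2\phi(0)$, that $q=2^{-j}/n\le r/3$, and that

$$E_j=\Big\{\max_Z|\hat f_n|\ge4j2^j|Z|B_n\Big\}$$

has probability at least $1-2^{-j}$ under $\nu_{j-1}+r\pi_n$. Let $F'$ be the union of $F$, $Z$ and the inputs charged by $\pi_n$. Writing $u_S$ for the uniform distribution on $S\times\{\pm1\}$, put

$$\nu_j=\nu_{j-1}+(r-3q)\pi_n+qu_Z+qu_{F'}.$$

This measure has support $F'\times\{\pm1\}$ and mass $1-q$, so the construction continues. The $\nu_j$ increase to a probability distribution $D$.

The total variation distance between $D$ and $\nu_{j-1}+r\pi_n$ is at most $3q$. Thus $E_j$ has probability at least $1-4\cdot2^{-j}$ under $D$. On $E_j$, (4) gives

$$Q(\hat f_{n_j})\ge\frac q{2|Z|}\,\Phi\Big(\max_Z|\hat f_{n_j}|\Big)\ge j.$$

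The Borel–Cantelli lemma completes the proof. □

For finite $F$, let $H_F$ be the space of finite linear combinations of the $K_x$ that vanish on $F$. We use two facts about it.

First, on a closed set disjoint from $F$, every continuous function is a uniform limit of members of $H_F$. To see this, extend the function continuously so that it vanishes on $F$, and approximate it by a finite kernel combination. Then remove the small values on $F$ with a fixed interpolation basis of kernel combinations, which exists by universality.

Second, if $g=\sum_{z\in Z}a_zK_z$, then

$$|\langle f,g\rangle|\le\Big(\sum_z|a_z|\Big)\max_Z|f|.\tag{11}$$

Testing (6) against members of $H_F$ therefore removes the observations in $F$ and gives a lower bound on $\max_Z|\hat f_n|$.

### 3.2. Smooth kernels

**Theorem 3.1.** *Let $K$ be smooth and universal, and let $\phi$ be any loss. Then $(\lambda_n)$ is consistent if and only if (3) holds. Under (10), the same condition characterizes consistency in mean. If $\liminf\lambda_nB_n^2=0$, then $\limsup Q(\hat f_n)=\infty$ almost surely for some $D$.*

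*Proof.* Given Corollary 2.2 and the necessity of $\lambda_n\to0$, it suffices to verify the hypothesis of Lemma 3.1 when $\lambda_nB_n^2\to0$ along $\mathcal N$. Fix $F$, $\nu$ and $r$.

Choose a segment $I\subset U\setminus F$ and $g_0,g_1\in H_F$ such that $g_0\ge1$ on $I$ and the values of $G=g_1/g_0$ at the two ends differ by at least $1$. Let $Z$ be the set of centers in the expansions of $g_0$ and $g_1$. Also fix $a>0$ at which the right derivative of $\phi$ is negative.

Divide $I$ into $N=\lceil C_1\lambda_n^{-1/2}\rceil$ equal parts. The endpoints $x^+,x^-$ of one part satisfy $|G(x^+)-G(x^-)|\ge1/N$. Let $\pi_n$ be uniform on $(x^+,1)$ and $(x^-,-1)$. With probability tending to one, each of these pairs occurs at least $rn/4$ times in the sample.

If $C_1$ is large, smoothness and (5) give $|\hat f_n(x^+)-\hat f_n(x^-)|\le2a$. So the margin $Y\hat f_n(X)$ is at most $a$ at one of the two points. Call that point $x$, and call the other $x'$. Every subgradient of $\phi$ at this margin is at most $-c$.

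The function $g=g_1-G(x')g_0$ vanishes on $F\cup\{x'\}$ and satisfies $|g(x)|\ge1/N$. Its coefficients are bounded independently of $n$. By (6) and (11),

$$C\max_Z|\hat f_n|\ge|\langle\hat f_n,g\rangle|\ge\frac{cr}{4N\lambda_n}\ge c'\lambda_n^{-1/2}.$$

Since $\lambda_n^{-1/2}/B_n\to\infty$ along $\mathcal N$, Lemma 3.1 applies. □

### 3.3. Arbitrary kernels

The last proof needed two points that a function of bounded norm separates by $t$, and that no function of unit norm separates by more than $Ct$, with the first function drawn from a fixed finite-dimensional space. A rough kernel need not have such points. We replace them by two measures, and compare measures by

$$\operatorname{dist}(\mu,\mu')=\Big\|\int K_x\,(\mu-\mu')(dx)\Big\|.$$

Integration over hyperplanes in $\mathbb R^m$ gains $(m-1)/2$ derivatives in $L^2$ [9], which is a full derivative when $m=3$. The same gain underlies Schwartz's counterexample to spectral synthesis [11]. We apply it to the map $x\mapsto K_x$, in coordinates built from $H$ itself.

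**Lemma 3.2.** *Let $d\ge2$ and let $F\subset U$ be finite. There are a finite set $Z$, a constant $C$, and a bounded continuous function $\omega(t)\ge t$ on $(0,1/4]$ with the following properties. For every $t$ there are $g\in H_F$ and finitely supported probability measures $\mu^\pm$ on $U$ such that:*

- *$|\langle f,g\rangle|\le C\max_Z|f|$ for all $f\in H$;*
- *$\pm g\ge t$ on the support of $\mu^\pm$;*
- *$\operatorname{dist}(\mu^+,\mu^-)\le\omega(t)$.*

*If $d\ge3$, we may take $\omega(t)=Ct$. If $d=2$, we may take $\omega$ with $\int_0^{1/4}\omega(t)^2t^{-2}dt<\infty$.*

*Proof.* Let $m=\min(d,3)$, and embed the ball $\{u\in\mathbb R^m:|u|\le2\}$ affinely in $U\setminus F$ by $u\mapsto x(u)$. Choose $g_0,\dots,g_m\in H_F$ approximating $2,2u_1,\dots,2u_m$ on its image, so closely that $g_0\ge1$ there and $G=(g_1,\dots,g_m)/g_0$ satisfies $|G(x(u))-u|\le1$. Let $Z$ be the set of their centers.

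For $|y|\le1$, the map $u\mapsto y+u-G(x(u))$ sends the ball to itself. By Brouwer's theorem, $G(x(u))=y$ has a solution. Taking the lexicographically smallest solution gives a Borel map $\sigma$ into the embedded ball with $G(\sigma(y))=y$.

Put $\Psi(y)=K_{\sigma(y)}$ for $|y|\le1$, and $\Psi(y)=0$ otherwise. This is a bounded, compactly supported function with values in the separable Hilbert space $H$. Plancherel's theorem in polar coordinates gives

$$\int_{|e|=1}\int_{\mathbb R}|\tau|^{m-1}\|\hat\Psi(\tau e)\|^2\,d\tau\,de=2\int_{\mathbb R^m}\|\hat\Psi\|^2<\infty.$$

Fix $e$ for which the inner integral is finite. Let $R(z)$ be the integral of $\Psi$ over the hyperplane $e^Ty=z$. The Fourier transform of $R$ is $\hat\Psi(\tau e)$, so

$$J(t)^2:=\int\|R(z+t)-R(z-t)\|^2dz=C\int\sin^2(\tau t)\,\|\hat\Psi(\tau e)\|^2d\tau.$$

The function $J$ is bounded and continuous. If $m=3$, then $J(t)\le Ct$. If $m=2$, then $\int_0^\infty J(t)^2t^{-2}dt<\infty$, since $\int_0^\infty\sin^2(\tau t)t^{-2}dt=\pi|\tau|/2$.

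Given $t\le1/4$, choose $|z|\le1/4$ with $\|R(z+t)-R(z-t)\|\le2J(t)$. Let $\mu^\pm$ be the image under $\sigma$ of the uniform distribution on the slice $\{|y|\le1,\ e^Ty=z\pm t\}$. On $[-1/2,1/2]$, the area of a slice is a Lipschitz function of its height and is bounded away from zero. Hence $\operatorname{dist}(\mu^+,\mu^-)\le C(J(t)+t)$.

The function $g=\sum_ie_ig_i-zg_0$ equals $\pm tg_0$ on the images of the two slices. Its coefficients are uniformly bounded, so (11) gives the first property. Finally, the law of large numbers in $H$ lets us replace each $\mu^\pm$ by a finitely supported measure on the same image, at distance at most $t$. We take $\omega(t)=Ct$ if $m=3$ and $\omega(t)=C(J(t)+t)$ if $m=2$, with $C$ large. □

**Lemma 3.3.** *Let $\phi(v)=e^{-v}$ and $d\ge2$. Fix $F,\nu,r$ as in Lemma 3.1, and take $Z,\omega$ from Lemma 3.2. For $n^{-1/4}\le t_n\le1/4$, let $\pi_n$ give the two labels equal probability, with conditional input distributions $\mu^\pm$ corresponding to $t_n$. For samples from $\nu+r\pi_n$, with probability tending to one,*

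$$\max_Z|\hat f_n|\ge\frac{c\,t_n}{\omega(t_n)^2}\log\Big(1+\frac{\omega(t_n)^2}{\lambda_n}\Big).$$

*Proof.* Abbreviate $t=t_n$, $\omega=\omega(t_n)$ and $\lambda=\lambda_n$. Call an observation *new* if it comes from $\pi_n$. Its input lies outside $F$, because $g$ does not vanish there. The following hold with probability tending to one:

- Each atom of $\nu$ has at least half its expected frequency.
- Each label has at least $rn/4$ new observations.
- The empirical input distributions $\hat\mu^\pm$ of these two groups are within distance $t/2$ of $\mu^\pm$.

For the last statement, note that given the group sizes the mean squared distance is at most $4\kappa^2/(rn)=o(t^2)$. We work on this event, where $\operatorname{dist}(\hat\mu^+,\hat\mu^-)\le2\omega$.

Both labels occur with frequency bounded below at each point of $F$. Thus $Q_n(\hat f_n)\le1$ implies that $\hat f_n$ is bounded on $F$ by a constant. Write $\hat f_n=f_0+f_1$, where $f_0$ is the orthogonal projection onto the span of $\{K_x:x\in F\}$. Then $\|f_0\|\le C$, and $f_1$ vanishes on $F$.

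Let $v_i=Y_i\hat f_n(X_i)$. Define $L$ by letting $e^{-L}$ be the average of $e^{-v_i}$ over the new observations, and put

$$S=\frac1{\lambda n}\sum_{\text{new}}e^{-v_i}\ge\frac{re^{-L}}{2\lambda}.\tag{12}$$

Testing (6) against $g$ gives $C\max_Z|\hat f_n|\ge tS$. Testing it against $f_1$, and using the concavity of $-u\log u$, gives

$$\|f_1\|^2=\frac1{\lambda n}\sum_{\text{new}}e^{-v_i}\big(v_i-Y_if_0(X_i)\big)\le S(L+C_1).$$

The mean margins of the two new groups add up to at most $2\omega\|\hat f_n\|$. Jensen's inequality in the group with the smaller mean gives $e^{-L}\ge(r/4)\exp(-\omega\|\hat f_n\|)$. After enlarging $C_1$, we obtain

$$L-C_1\le\omega\|f_1\|\le\omega\sqrt{S(L+C_1)}.\tag{13}$$

Put $u=\omega^2/\lambda$. If $L\ge3C_1+\frac12\log(1+u)$, then (13) gives $S\omega^2\ge L/3$. Otherwise (12) gives $S\omega^2\ge cu/\sqrt{1+u}$. In both cases $S\omega^2\ge c\log(1+u)$, which proves the lemma. □

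**Theorem 3.2.** *Let $\phi(v)=e^{-v}$, and let $K$ be any continuous universal kernel on $U$.*

(i) *If $d\ge3$, then consistency and consistency in mean are each equivalent to*

$$\lambda_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\lambda_n\log^2n>0.$$

(ii) *If $d=2$, then consistency requires $\log(1/\lambda_n)=o(\sqrt{\log n})$.*

*In either case, if $\lambda_n\to0$ violates the stated condition, then $\limsup Q(\hat f_n)=\infty$ almost surely for some $D$.*

*Proof.* Sufficiency in (i) is Corollary 2.1. Suppose $d\ge3$ and $\lambda_n\log^2n\to0$ along $\mathcal N$. Take $t_n=\max(\sqrt{\lambda_n},n^{-1/4})$ in Lemma 3.3. The resulting lower bound is at least $c/t_n$, and $t_n\log n\to0$ along $\mathcal N$. Lemma 3.1 applies.

Now suppose $d=2$ and $\log(1/\lambda_n)\ge8T_n$ along $\mathcal N$, where $T_n=c_0\sqrt{\log n}$ and $c_0>0$. Put

$$\varepsilon_n=\int_0^{e^{-T_n}}\omega(t)^2t^{-2}\,dt,$$

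which tends to zero. Some $t_n\in[e^{-2T_n},e^{-T_n}]$ satisfies $\omega(t_n)^2/t_n\le\varepsilon_n/T_n$. Moreover $\omega(t_n)^2/\lambda_n\ge t_n^2/\lambda_n\ge e^{4T_n}$, and $n^{-1/4}\le t_n\le1/4$ for large $n$. Lemma 3.3 gives the lower bound $cT_n^2/\varepsilon_n$, whose ratio to $\log n$ tends to infinity. Lemma 3.1 applies again. □

## 4. Examples for the exponential loss

Throughout this section $\phi(v)=e^{-v}$.

### 4.1. Rough kernels in dimensions one and two

We use a theorem of Bourdaud and Meyer [1]: for $0<s<3/2$, the Sobolev norm on $\mathbb R^d$ satisfies $\|\,|u|\,\|_{H^s}\le C\|u\|_{H^s}$.

**Proposition 4.1.** (i) *If $d=1$ and $K(x,x')=e^{-|x-x'|}$, then every sequence with $\lambda_n\to0$ and $\lambda_n^4n\to\infty$ is consistent in mean.*

(ii) *Let $d\le2$, and let $K$ be the Matérn kernel with space $H^s(\mathbb R^d)$, where $d/2<s<3/2$. Then some sequence with $\lambda_n\log^2n\to0$ is consistent in mean.*

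*Proof.* Minimizers in the space on $\mathbb R^d$ restrict to minimizers in the space on $U$, so we may compute in the former.

(i) Here $\|f\|^2=\frac12\int(f^2+f'^2)$ and $\kappa=1$. For $\lambda<1$, put $g=(f_\lambda-\log(1/\lambda))_+$. By (8),

$$\|g\|^2\le\langle f_\lambda,g\rangle\le\|g\|_\infty\le\|g\|.$$

Together with the symmetric argument, this gives $\|f_\lambda\|_\infty\le1+\log(1/\lambda)$. Hence $\theta_n\le e/(\lambda_n^2\sqrt n)$ in Lemma 2.1.

(ii) We claim that $M(\lambda)=\sup_D\|f_\lambda\|_\infty$ is $o(\lambda^{-1/2})$. Otherwise there are $\ell_k\to0$ and distributions $D_k$ for which the bounded sequence $u_k=\sqrt{\ell_k}\,f_{\ell_k}$ converges weakly, and hence uniformly on $U$, to some $u\ne0$.

Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $U$. For $0<\varepsilon<1$, set

$$g_\varepsilon=(u-\varepsilon\chi)_+-(-u-\varepsilon\chi)_+.$$

These functions are bounded in $H^s$ and tend uniformly to $u$ as $\varepsilon\to0$, so they also tend weakly to $u$. If $x\in U$ and $yg_\varepsilon(x)>0$, then $yu_k(x)\ge\varepsilon/2$ for all large $k$, uniformly in $x$. By (8),

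$$\langle u_k,g_\varepsilon\rangle\le\ell_k^{-1/2}\exp\big(-\varepsilon\ell_k^{-1/2}/2\big)\|g_\varepsilon\|_\infty\to0.$$

Thus $\langle u,g_\varepsilon\rangle\le0$. Letting $\varepsilon\to0$ gives $u=0$, a contradiction.

It follows that $M((a\log n)^{-2})=o(\log n)$ for every fixed $a>0$. A diagonal choice gives $a_n\to\infty$, with $a_n\le\log n$, such that $\lambda_n=(a_n\log n)^{-2}$ satisfies $M(\lambda_n)\le\frac14\log n$ for large $n$. Lemma 2.1 completes the proof. □

So Theorem 3.2(i) fails in dimension two, and Theorem 3.2(ii) fails in dimension one.

### 4.2. Uniform inputs and noiseless labels

The distributions in Section 3 are discrete and noisy, and they depend on $(\lambda_n)$. None of these features is needed to rule out polynomial decay. Write $\hat f_{n,\lambda}$ for the solution of (1) with parameter $\lambda$.

**Theorem 4.1.** *Let $K$ have the form (2) and $U=[0,1]^d$. There are a distribution with $X$ uniform and $Y$ a function of $X$, and sample sizes $n_j\to\infty$, such that almost surely*

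$$\inf\big\{Q(\hat f_{n_j,\lambda}):\ n_j^{-j}\le\lambda\le n_j^{-1/j}\big\}\to\infty.$$

*Proof.* We construct nonconstant step functions $y_j$ of the first coordinate, with values $\pm1$, starting from any such $y_1$. Suppose the labels are given by $y_j$. The estimates below hold for large $n$, simultaneously for $\lambda\in[n^{-j},n^{-1/j}]$, with constants depending on $j$ and $y_j$.

Let $g\in H$ be a polynomial in the first coordinate whose zeros are simple and are exactly the jumps of $y_j$, with $y_jg\ge0$. Put $s=n^{1/(3j)}$. Then $Q(sg)\le C/s$ and $\lambda\|sg\|^2\le C/s$. By Markov's inequality, with probability tending to one,

$$Q_n(\hat f_{n,\lambda})\le Q_n(sg)+C/s\le s^{-3/4}.$$

Fix a cube of side $s^{-1/(2d)}$ that is bisected by one jump hyperplane. With probability tending to one, each half contains at least $ns^{-1/2}/4$ observations. If $\hat f_{n,\lambda}$ oscillated by at most $1$ on this cube, all margins in one half would be at most $1$. That would give $Q_n(\hat f_{n,\lambda})\ge s^{-1/2}/(4e)$, a contradiction. Hence $\|\hat f_{n,\lambda}\|_{C^1}\ge cn^{1/(6dj)}$.

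On the other hand, (5) gives $\|\hat f_{n,\lambda}\|_{C^k}\le C_kn^{j/2}$. Use the interpolation inequality $\|f\|_{C^1}\le C_k\|f\|_\infty^{1-1/k}\|f\|_{C^k}^{1/k}$ with $k>3dj^2$. It yields $\|\hat f_{n,\lambda}\|_\infty\ge n^\gamma+1$ for some $\gamma>0$. The Lipschitz constant is $O(n^{j/2})$. So $\hat f_{n,\lambda}$ has constant sign and modulus at least $n^\gamma$ on some cell of the grid of mesh $n^{-j}$.

Choose $n=n_j\ge2$ so large that this conclusion has probability at least $1-2^{-j}$, that $\frac12n^{-jd-2}\exp(n^\gamma)\ge j$, and that $n_j\ge n_{j-1}^{j+1}$ if $j>1$. In each of the $n^j$ grid intervals of $[0,1]$, take two disjoint subintervals of length $n^{-j-2}$ and relabel them $+1$ and $-1$. This defines $y_{j+1}$, which differs from $y_j$ on a set of measure at most $2n_j^{-2}$.

The $y_j$ converge almost everywhere, and their limit defines $Y$. It differs from $y_j$ on a set of measure at most $4n_j^{-2}$. The conclusion above therefore holds for the final labels with probability at least $1-2^{-j}-4/n_j$. The changes after step $j$ have total measure at most $4n_{j+1}^{-2}\le\frac12n_j^{-j-2}$, so each label keeps probability at least $\frac12n_j^{-jd-2}$ in every grid cell. On the event in question we thus have $Q(\hat f_{n_j,\lambda})\ge j$ throughout the range of $\lambda$. Apply the Borel–Cantelli lemma. □

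### 4.3. Rates of convergence

For $0<\beta<1$, let $\mathcal D_\beta$ be the class of distributions with $A(\lambda)\le\lambda^\beta$ for all $\lambda>0$. Let $V_n$ be the span of $K_{X_1},\dots,K_{X_n}$. This space contains the solution of (1) for every data-dependent choice of $\lambda$. It also contains every iterate of kernel gradient descent started at zero.

**Theorem 4.2.** *Let $K$ have the form (2), let $U=[-1,1]^d$, and put $r_n=(\log n)^{-2\beta/(1-\beta)}$. For a suitable sequence $(\lambda_n)$ and all large $n$,*

$$c\,r_n\le\sup_{D\in\mathcal D_\beta}\mathbf E\inf_{f\in V_n}\Delta Q(f)\le\sup_{D\in\mathcal D_\beta}\mathbf E\Delta Q(\hat f_n)\le C\,r_n.$$

*Proof.* Define $\lambda_n$ by $\kappa(2\lambda_n^{\beta-1})^{1/2}=\frac14\log n$. Then $A(\lambda_n)\le Cr_n$, and (7) gives $\theta_n\le\kappa^2n^{-1/4}/\lambda_n=o(r_n)$. Lemma 2.1 proves the upper bound.

For the lower bound, identify $[-1,1]$ with the first coordinate axis. Put

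$$t=\frac1{\log(2n)},\qquad p=c_0t^{2\beta/(1-\beta)},\qquad q=\frac1{2n}.$$

Let $(X,Y)$ equal $\pm(t,1)$ with probability $p$, $\pm(1,-1)$ with probability $q$, and $(0,\pm1)$ otherwise. In each case the two signs are equally likely. For large $n$ we have $t\le1/2$ and $q\le p\le1/4$.

The polynomial $u(x)=2x_1(1-2x_1^2)/t$ has norm $C/t$. It vanishes at the origin and has margin at least $1$ at the other four points. Put $s=\lambda/(pt^2)$ and $a=\max(0,\log(1/s))$. Using $au$ as a competitor, we get

$$A(\lambda)\le2pe^{-a}+Cpsa^2\le C_\beta\,ps^\beta=C_\beta c_0^{1-\beta}\lambda^\beta.$$

So the distribution belongs to $\mathcal D_\beta$ when $c_0$ is small.

With probability $(1-q)^n\ge1/2$, the sample contains neither of the inputs $\pm1$. On this event, the odd part of any $f\in V_n$ along the axis has the form

$$f_o(x)=\alpha\sum_{k\text{ odd}}b_k(tx)^k.$$

The origin contributes a nonnegative amount to the excess risk, so convexity gives

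$$\Delta Q(f)\ge pe^{-f_o(t)}+qe^{f_o(1)}.$$

If $f_o(t)\le1$, the first term is at least $p/e$. Otherwise $\alpha>0$, and positivity of the $b_k$ gives $f_o(1)\ge f_o(t)/t>\log(2n)$, so the second term exceeds $1$. Hence $\mathbf E\inf_{V_n}\Delta Q\ge p/(2e)$. □

For comparison, Corollary 4.1 of [15] gives the rate $(\log n)^{-2\beta}$ on $\mathcal D_\beta$. Theorem 4.2 improves the exponent and shows that no further improvement is possible. The distributions in its lower bound also satisfy $A(\lambda)\le\lambda^\beta$ for the logistic loss, because $\log(1+e^{-v})\le e^{-v}$. The same corollary then bounds their expected excess logistic risk by $O(n^{-\beta/(1+\beta)})$ for a suitable $\lambda_n$. Zhang's preference for the logistic over the exponential loss, which he based on approximation error, thus has a counterpart in estimation error: a polynomial rate against a logarithmic one.

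## 5. Conclusion

We have determined how far the conditions for convergence of the convex risk in Theorem 4.4 of [15] can be weakened. For smooth universal kernels the answer depends only on the growth of the loss: $\lambda_n^{-1/2}$ must tend to infinity and be at most of order $\Phi^{-1}(n)$. For the exponential loss in dimension at least three, the resulting logarithmic threshold is the same for every continuous universal kernel.

These lower bounds concern the convex risk of the untruncated estimator. The large losses arise from examples too rare to appear in the sample, and the results do not assert that the classification error fails to converge. Dimension two also remains incompletely understood. Proposition 4.1 and Theorem 3.2 place the fastest decay that any kernel permits there between $o(\log^{-2}n)$ and $\exp(-o(\sqrt{\log n}))$, and we have not closed this gap.
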